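# A Short Proof of Weak Convergence of an Extragradient Algorithm for Variational Inequality, Fixed Point and Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Sun studied an extragradient algorithm in a real Hilbert space for a monotone Lipschitz variational inequality, a fixed point problem for a strict pseudocontraction, and finitely many monotone generalized mixed equilibrium problems. They proved weak convergence when a common solution exists, the errors are summable, and standard conditions on the data and parameters hold. We give a short, self-contained proof of their theorem with no added hypothesis. Two estimates with a free test point give both the descent inequality and the limiting variational and equilibrium inequalities. Neither maximal monotone operators nor properties of resolvent mappings are used.

2010 *Mathematics Subject Classification.* Primary 47H09; Secondary 47H10, 47J25.

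*Keywords.* Extragradient method; equilibrium problem; variational inequality; strict pseudocontraction; weak convergence.

## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [1] provide a common language for optimization, saddle point problems and variational inequalities. Korpelevich's extragradient method [6] solves a monotone Lipschitz variational inequality using two projections per step. Nadezhkina and Takahashi [8] combined it with a fixed point iteration; see also [11]. Guo and Sun [5, Theorem 3.1] treated a scheme of this kind involving a strict pseudocontraction, finitely many generalized mixed equilibrium problems, and errors. Their proof rests on seven quoted lemmas and Opial's condition. In particular, it uses the firm nonexpansiveness of equilibrium resolvents, Rockafellar's maximality theorem [12], and a lemma of Schu [13].

We know of no other published proof of that exact statement. The closest general tools are Svaiter's theory of Fejér convergent methods with errors [14], and the theory of regular sequences of quasi-nonexpansive operators of Cegielski, Reich and Zalas [3]. To use them, one turns each part of the algorithm into an operator and proves a distance estimate and a closedness property for it. One then carries these properties through averages and compositions and applies an abstract convergence theorem.

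The proof below works directly with the inequalities that define the algorithm. We regard the variational inequality as one more equilibrium problem, and write the equilibrium steps and the extragradient step in the same form, with a free test point. When the test point is a solution, the estimates add up to one descent inequality, which makes all the residuals vanish at once. When it is arbitrary, the same estimates identify the weak cluster points through one short lemma. Thus the resolvent theory, Rockafellar's theorem, Schu's lemma and the separate limit argument for the variational inequality all drop out, and no operator calculus replaces them.

The individual devices are classical. Lemma 2.1 is Minty's argument [7], in the form used for bifunctions in [1, 4]; for a Minty-type treatment of the extragradient method, see also [15]. Estimate (3.3) is Korpelevich's inequality, with the test point left free as in Nemirovski [9]. Inequality (2.1) is due to Browder and Petryshyn [2]. The errors are handled by the usual quasi-Fejér argument (see [14]), and uniqueness of the cluster point follows Opial [10]. Our contribution is only the arrangement that makes these few computations sufficient.

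Section 2 fixes the notation and proves the lemma. Section 3 contains the theorem, its proof and three special cases.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We take only the following facts for granted. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous. The projection $s=\mathrm{Proj}_C\,x$ satisfies $\langle q-s,s-x\rangle\ge0$ for all $q\in C$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. A mapping $T:C\to H$, with fixed point set $F(T)$, is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Sx-Sy\|^2,\quad\forall x,y\in C,$$
where $S=I-T$. Substituting $T=I-S$ and expanding the left side gives
$$(1-\kappa)\|Sx-Sy\|^2\le2\langle Sx-Sy,x-y\rangle. \tag{2.1}$$

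For a bifunction $G:C\times C\to\mathbb R$, put
$$EP(G)=\{p\in C: G(p,q)\ge0,\ \forall q\in C\}.$$
The standard conditions on $G$ are that, for all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and weakly lower semicontinuous.

Suppose that $F$ satisfies (A1)–(A4), $B:C\to H$ is continuous and monotone, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The solution set of the *generalized mixed equilibrium problem* is $GMEP(F,B,\varphi)=EP(G)$, where
$$G(x,y)=F(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x). \tag{2.2}$$
This $G$ also satisfies (A1)–(A4). Indeed, (A1) is clear, and (A2) follows from the monotonicity of $B$. The terms added to $F$ are upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, which gives (A3) and (A4). The solution set of the *variational inequality* for $A$ is the special case $VI(C,A)=GMEP(0,A,0)$.

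We use two identities, both obtained by expanding inner products:
$$2\langle q-s,s-x\rangle=\|x-q\|^2-\|s-q\|^2-\|x-s\|^2, \tag{2.3}$$
and, for finitely many $t_i\ge0$ with sum $1$,
$$\Big\|\sum_i t_ih_i\Big\|^2=\sum_i t_i\|h_i\|^2-\sum_{i<j}t_it_j\|h_i-h_j\|^2. \tag{2.4}$$

**Lemma 2.1.** *Let $G$ satisfy (A1)–(A4). If $s_n\in C$, $s_n\rightharpoonup\bar x$, and $\liminf_n G(s_n,q)\ge0$ for every $q\in C$, then $\bar x\in EP(G)$.*

*Proof.* We have $\bar x\in C$. By (A4) and (A2),
$$G(q,\bar x)\le\liminf_n G(q,s_n)\le\liminf_n\big(-G(s_n,q)\big)\le0,\quad\forall q\in C.$$
Apply this to $q_t=tq+(1-t)\bar x$, where $0<t<1$. By (A1) and (A4),
$$0=G(q_t,q_t)\le tG(q_t,q)+(1-t)G(q_t,\bar x)\le tG(q_t,q).$$
Hence $G(q_t,q)\ge0$, and (A3) gives $G(\bar x,q)\ge0$. ∎

## 3. Main Results

**Theorem 3.1** (Guo and Sun [5]). *Let $A:C\to H$ be monotone and $L$-Lipschitz continuous, and let $T:C\to H$ be $\kappa$-strictly pseudocontractive. For $1\le m\le N$, let $F_m$ satisfy (A1)–(A4), let $B_m:C\to H$ be continuous and monotone, and let $\varphi_m:C\to\mathbb R$ be convex and lower semicontinuous. Write $G_m$ for the bifunction (2.2) formed from $F_m,B_m,\varphi_m$, and suppose that*
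$$\mathcal F:=\bigcap_{m=1}^N GMEP(F_m,B_m,\varphi_m)\cap F(T)\cap VI(C,A)\ne\emptyset.$$
*Let $x_1\in H$, let $\{e_n\}$ be bounded in $H$, and suppose that, for all $n\ge1$ and $1\le m\le N$,*
$$\begin{cases}
z_{n,m}\in C,\quad G_m(z_{n,m},q)+\frac1{r_{n,m}}\langle q-z_{n,m},z_{n,m}-x_n\rangle\ge0,\quad\forall q\in C,\\[2pt]
v_n=\sum_{m=1}^N\delta_{n,m}z_{n,m},\\[2pt]
y_n=\mathrm{Proj}_C(v_n-\lambda_nAv_n),\quad u_n=\mathrm{Proj}_C(v_n-\lambda_nAy_n),\\[2pt]
w_n=\beta_nu_n+(1-\beta_n)Tu_n,\\[2pt]
x_{n+1}=\alpha_nx_n+\alpha_n'w_n+\alpha_n''e_n.
\end{cases} \tag{3.1}$$
*Here $r_{n,m}>0$, the numbers $\alpha_n,\alpha_n',\alpha_n'',\beta_n,\delta_{n,m}$ lie in $[0,1]$, and*

(1) $\alpha_n+\alpha_n'+\alpha_n''=1$ *and* $0<a\le\alpha_n\le b<1$;

(2) $\kappa\le\beta_n\le c<1$;

(3) $\sum_{m=1}^N\delta_{n,m}=1$ *and* $\delta_{n,m}\ge d>0$;

(4) $\liminf_n r_{n,m}>0$, $\ \sum_n\alpha_n''<\infty$, *and* $0<\underline\lambda\le\lambda_n\le\overline\lambda<1/L$.

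*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Proof.* Put $G_0(x,y)=\langle Ax,y-x\rangle$. Then $G_0,\dots,G_N$ satisfy (A1)–(A4), and $\mathcal F=F(T)\cap\bigcap_{m=0}^N EP(G_m)$.

*Step 1. Two estimates.* Let $q\in C$. By (2.3), the first line of (3.1) says that
$$\|z_{n,m}-q\|^2+\|x_n-z_{n,m}\|^2\le\|x_n-q\|^2+2r_{n,m}G_m(z_{n,m},q). \tag{3.2}$$
In the same way, the projection inequalities for $u_n$, tested at $q$, and for $y_n$, tested at $u_n$, say that
$$\begin{aligned}
\|u_n-q\|^2+\|v_n-u_n\|^2&\le\|v_n-q\|^2+2\lambda_n\langle Ay_n,q-u_n\rangle,\\
\|y_n-u_n\|^2+\|v_n-y_n\|^2&\le\|v_n-u_n\|^2+2\lambda_n\langle Av_n,u_n-y_n\rangle.
\end{aligned}$$
The two inner products sum to $G_0(y_n,q)+\langle Av_n-Ay_n,u_n-y_n\rangle$, and the last term is at most $\frac L2(\|v_n-y_n\|^2+\|y_n-u_n\|^2)$. Adding the two lines therefore gives, with $\sigma=1-\overline\lambda L>0$,
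$$\|u_n-q\|^2+\sigma\big(\|v_n-y_n\|^2+\|y_n-u_n\|^2\big)\le\|v_n-q\|^2+2\lambda_nG_0(y_n,q). \tag{3.3}$$

*Step 2. Testing at a solution.* Let $p\in\mathcal F$. By (A2), $G_m(\cdot,p)\le0$ for $0\le m\le N$, so the last terms of (3.2) and (3.3) can be dropped when $q=p$. Since $w_n=u_n-(1-\beta_n)Su_n$ and $Sp=0$, inequality (2.1) gives
$$\|w_n-p\|^2\le\|u_n-p\|^2-(1-\beta_n)(\beta_n-\kappa)\|Su_n\|^2\le\|u_n-p\|^2.$$
Continue this bound by (3.3), then by $\|v_n-p\|^2\le\sum_m\delta_{n,m}\|z_{n,m}-p\|^2$, and then by (3.2). Together with (2.4), this yields
$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\alpha_n\|x_n-p\|^2+\alpha_n'\|w_n-p\|^2+\alpha_n''\|e_n-p\|^2-\alpha_n\alpha_n'\|x_n-w_n\|^2\\
&\le\|x_n-p\|^2-\alpha_n'R_n+\alpha_n''\|e_n-p\|^2,
\end{aligned}$$
where
$$R_n=d\sum_{m=1}^N\|x_n-z_{n,m}\|^2+\sigma\big(\|v_n-y_n\|^2+\|y_n-u_n\|^2\big)+a\|x_n-w_n\|^2.$$
Thus the finite nonnegative quantity $\|x_n-p\|^2+\sum_{k\ge n}\alpha_k''\|e_k-p\|^2$ decreases by at least $\alpha_n'R_n$ at step $n$. It follows that $\lim_n\|x_n-p\|$ exists and that $\alpha_n'R_n\to0$. As $\liminf_n\alpha_n'\ge1-b>0$, we get $R_n\to0$. Since $v_n$ is an average of the $z_{n,m}$, we conclude that
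$$\{x_n\}\text{ is bounded, and each of }z_{n,m},v_n,y_n,u_n,w_n\text{ is at distance }o(1)\text{ from }x_n. \tag{3.4}$$

*Step 3. Testing at an arbitrary point.* Fix $q\in C$. By (3.4), both $\|z_{n,m}-q\|^2-\|x_n-q\|^2$ and $\|u_n-q\|^2-\|v_n-q\|^2$ tend to $0$. Since $r_{n,m}$ and $\lambda_n$ are bounded away from $0$, estimates (3.2) and (3.3) give
$$\liminf_n G_m(z_{n,m},q)\ge0\quad(1\le m\le N),\qquad\liminf_n G_0(y_n,q)\ge0.$$
Let $x_{n_i}\rightharpoonup\bar x$. By (3.4), $z_{n_i,m}$, $y_{n_i}$ and $u_{n_i}$ have the same weak limit, so Lemma 2.1 gives $\bar x\in\bigcap_{m=0}^N EP(G_m)$. Moreover, $\|Su_n\|\le\|u_n-w_n\|/(1-c)\to0$. Passing to the limit in (2.1) with $x=u_{n_i}$ and $y=\bar x$ gives $(1-\kappa)\|S\bar x\|^2\le0$. Hence every weak cluster point of $\{x_n\}$ lies in $\mathcal F$.

Finally, let $p$ and $p'$ be weak cluster points. By Step 2, the sequence
$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$
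converges. Its limits along the two subsequences agree, so $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it. ∎

**Remark 3.2.** Eliminating $v_n,u_n,w_n$ from (3.1) gives exactly the algorithm of [5]. The statement there also assumes that $T(C)\subset C$, that $e_n\in C$, and that the weights lie in $(0,1)$. The proof above does not need these assumptions. The sum in condition (3) is printed in [5] with upper limit $\infty$. This is a misprint for $N$, which is the limit used in the proof there.

**Remark 3.3.** The theorem concerns any sequence satisfying (3.1). Such a sequence exists for every $x_1\in H$, by the following classical result [1, 4]: if $G$ satisfies (A1)–(A4), $x\in H$ and $r>0$, then exactly one $z\in C$ satisfies $G(z,q)+\frac1r\langle q-z,z-x\rangle\ge0$ for all $q\in C$. This result plays no part in the convergence proof.

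We finish with the three special cases considered in [5]. The choice $\kappa=\beta_n=0$ gives the first.

**Corollary 3.4.** *In Theorem 3.1, let $T$ be nonexpansive, take $w_n=Tu_n$, and omit condition (2). Under the remaining hypotheses, $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

Mixed equilibrium problems correspond to $B_m=0$.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.1 with $B_1=\dots=B_N=0$, the sequence $\{x_n\}$ converges weakly to a point of $\bigcap_{m=1}^N GMEP(F_m,0,\varphi_m)\cap F(T)\cap VI(C,A)$.*

When $A=0$, we have $VI(C,A)=C$ and $y_n=u_n=v_n$, whatever the value of $\lambda_n$.

**Corollary 3.6.** *In Theorem 3.1, let $A=0$, so that $w_n=\beta_nv_n+(1-\beta_n)Tv_n$, and omit the condition on $\lambda_n$. Under the remaining hypotheses, $\{x_n\}$ converges weakly to a point of $\bigcap_{m=1}^N GMEP(F_m,B_m,\varphi_m)\cap F(T)$.*
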